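# The minimal penalty for dyadic decision trees with free split directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the penalty per leaf can be when a dyadic decision tree is fitted exactly and each node may cut along any of $d$ axes. In the Gaussian limit of a $t$-class problem, the threshold is $\log d+\frac{t-1}{2}\log\log d+\log\Lambda+o(1)$ as $d\to\infty$. Above it, an oracle inequality holds for every target and every resolution. Below it, the risk on pure noise grows in proportion to the number of smallest bins. The constant $\Lambda$ is the growth rate of a volume, and is strictly smaller than the value obtained by counting trees. For three classes we compute it in closed form: $\Lambda=7.583\ldots$

## 1 General setup

### 1.1 Introduction

Blanchard, Schäfer and Rozenholc [1] estimate class probabilities by minimizing, over all dyadic decision trees, an empirical loss plus a multiple $\alpha$ of the number of leaves. Their algorithm is exact, and leaves the direction of every split free. Their oracle inequalities hold when $\alpha$ is large enough, the dimension entering through the bound $(4d)^s$ on the number of trees with $s$ splits.

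We ask what this freedom of direction really costs: how large does $\alpha$ have to be, and does counting trees give the right value? Section 2 locates the threshold up to an additive error that vanishes as $d$ grows, and shows that counting overestimates it. Section 3 computes the constant term. The two main proofs are in the appendix.

### 1.2 Related work and what is new

Sufficient penalties for exactly optimized dyadic trees are given in [1–4], and for other trees in [5, 6]. They are constant multiples of logarithmic terms in the dimension or the sample size.

Minimal penalties were introduced by Birgé and Massart [7]; see [8] for a survey and [9] for rich families of partitions. The sufficient conditions of [7] depend on a collection only through the number of models of each dimension. In our normalization they give $\alpha=\log d+\mathcal O(\sqrt{\log d})$. To our knowledge, neither the exact second-order term nor the constant term was known for trees with free directions.

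The weighted trees that define $\Lambda$ are a continuous version of the *fully parked trees* enumerated, for integer weights, in [10, 11]. We take the root decomposition from these works. We solve the resulting equation by the change of variable used for one-cut solutions in the enumeration of planar maps [12]. We also use the cyclic rotation argument for partial sums [13] and the truncated second moment method.

On a fixed tree, the gains of the different splits are independent. With free directions, the gains of competing trees are correlated, and a signal can interact with the choice of directions. The main work is to show that neither effect moves the threshold as $d\to\infty$.

### 1.3 Model and estimator

Fix $t\ge2$ and put $r=t-1$, $\nu=r/2$. We observe
$$y=f+\xi,$$
where $f\in L^2([0,1]^d;\mathbb R^r)$ is arbitrary and $\xi$ is standard white noise. For $r=1$ this contains the Gaussian regression model of dyadic CART [3]. For every $r$ it is the large-sample limit of the $t$-class problem (section 2.3).

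A dyadic tree starts from the bin $[0,1]^d$, and each internal node halves its bin along one axis. The word *node* will always mean internal node. A tree $T$ has $s(T)$ nodes and $|T|=s(T)+1$ leaves. Let $\mathcal T_k$ be the set of trees with at most $k$ cuts per axis on every branch. Let $\Pi_T$ be the projection onto the functions that are constant on each leaf. The estimator is
$$\widehat f=\Pi_{\widehat T}\,y,\qquad \widehat T\in\operatorname*{Arg\,Max}_{T\in\mathcal T_k}\Big\{\tfrac12\|\Pi_Ty\|^2-\alpha\,s(T)\Big\}.$$

For a bin $b$ and an axis $i$, the Haar function $h_{b,i}$ equals $\pm|b|^{-1/2}$ on the two halves of $b$ along $i$, and vanishes elsewhere. Put $g_{b,i}=\int g\,h_{b,i}\in\mathbb R^r$. If node $v$ cuts $b$ along $i$, we write $h_v$ and $g_v$. Then
$$\|\Pi_Ty\|^2=\Big\|\int y\Big\|^2+\sum_{v\in T}\|y_v\|^2 .$$
We call $\|y_v\|^2/2$ the *gain* of $v$. If $f$ is constant, the gains of one tree are independent Gamma$(\nu)$ variables.

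### 1.4 Profitable trees

A *shape* $\tau$ is a tree whose directions have been erased. There are at most $4^s$ shapes of size $s$, that is, with $s$ nodes. A *weighted shape* carries a weight $a_v\ge0$ at each node. Its *excess* at $v$ is
$$\Delta_v=\sum_{u\succeq v}(a_u-1),$$
where $u$ ranges over $v$ and its descendants. It is *profitable* if $\Delta_v\ge0$ for all $v$. The selected tree is profitable for the weights $\|y_v\|^2/(2\alpha)$, since otherwise pruning would improve it.

Let vol denote the measure $\prod_v a_v^{\nu-1}da_v/\Gamma(\nu)$, summed over shapes. On one shape it is the image of $dx/(2\pi)^{\nu s}$ under $a_v=\|x_v\|^2/2$, $x_v\in\mathbb R^r$, and
$$\operatorname{vol}\Big\{\sum a_v\le u\Big\}=\frac{u^{\nu s}}{\Gamma(\nu s+1)}\le\Big(\frac{eu}{\nu s}\Big)^{\nu s}.\tag{1}$$
Let $V_s(\delta)$ be the volume of the profitable weighted shapes of size $s$ with $\sum a_v\le(1+\delta)s$. Define
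$$\Lambda=\lim_{\delta\downarrow0}\ \limsup_{s\to\infty}V_s(\delta)^{1/s},\qquad \alpha_d=\log d+\nu\log\log d+\log\Lambda .$$
The number $\Lambda$ depends only on $t$.

## 2 Theoretical results for the penalized estimator

### 2.1 The threshold

**Theorem 1.** *For every $\varepsilon>0$ there exist $d_0$ and $C$, depending only on $\varepsilon$ and $t$, with the following property. If $d\ge d_0$ and $\alpha\ge\alpha_d+\varepsilon$, then for all $k\ge1$ and all $f$,*
$$E\|\widehat f-f\|^2\le C\,\frac{\alpha}{\alpha-\alpha_d}\ \min_{T\in\mathcal T_k}\Big(\|f-\Pi_Tf\|^2+\alpha|T|\Big).$$

**Theorem 2.** *For every $\varepsilon>0$ there exists $d_0$, depending only on $\varepsilon$ and $t$, with the following property. If $d\ge d_0$, $0\le\alpha\le\alpha_d-\varepsilon$ and $f$ is constant, then for all $k\ge1$,*
$$E\|\widehat f-f\|^2\ge2^{d(k-1)}.$$

For constant $f$, the minimum in Theorem 1 equals $\alpha$. Hence below the threshold no oracle inequality holds uniformly in $k$, even with a constant depending on $d$ and $\alpha$.

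On pure noise, the best single split of the root gains $\log d+(\nu-1)\log\log d+\mathcal O_P(1)$. There is therefore a range of penalties, of width about $\log\log d$, in which no single split of the root is likely to pay for itself while the exact optimizer overfits grossly.

### 2.2 The constant term

By Chernoff's bound, a fixed tree of size $s$ gains more than $\alpha s$ from noise with probability at most $((e\alpha/\nu)^\nu e^{-\alpha})^s$. Summing over $(4d)^s$ trees suggests the value $4(e/\nu)^\nu$ for $\Lambda$. The true value is always smaller.

**Theorem 3.** *(i) Let $\gamma=P(\mathrm{Gamma}(\nu)\ge\nu)<1$. Then*
$$2\,(e/\nu)^\nu\le\Lambda\le(2+2\sqrt\gamma)\,(e/\nu)^\nu .$$
*(ii) Let $t=3$, and let $I_0,I_1$ be the modified Bessel functions. The equation $(2x-1)I_0(x)=2xI_1(x)$ has a unique root $x_*\approx0.790$ in $(0,1)$, and*
$$\Lambda=\frac{4e^{x_*}}{I_0(x_*)}=7.583\ldots$$

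For three classes, counting gives $4e=10.873\ldots$ instead. The exact solution also yields a bound in every dimension.

**Corollary 1.** *Let $t=3$, $d\ge1$, and let $f$ be constant. If $\alpha\ge2$ and $e^\alpha/\alpha\ge\Lambda d$, then $E|\widehat T|\le(1-2x_*/\alpha)^{-1/2}$ for every $k$.*

For instance, with $d=10$ and $\alpha=6.15$, the selected tree has on average fewer than $1.17$ leaves.

### 2.3 Application to classification trees

Let $p$ be a probability vector with $t$ positive entries. Identify the hyperplane $\sum_ju_j=0$, with squared norm $\sum_ju_j^2/p_j$, isometrically with $\mathbb R^r$. Draw $n$ i.i.d. pairs with $X$ uniform on $[0,1]^d$ and
$$P(Y=\cdot\,|X=x)=p+n^{-1/2}f(x),$$
where $f$ is bounded. Let $\widehat p_n$ be the estimator of [1] for the minus-log loss, over $\mathcal T_k$, with penalty $\alpha|T|/n$. On a leaf $b$ it equals $(1-t\rho)\widehat p_b+\rho$, where $\widehat p_b$ is the vector of class frequencies and $\rho=n^{-3}$.

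**Corollary 2.** *For fixed $d,k,\alpha$, the loss $2n\,KL(P,\widehat p_n|X)$ converges in distribution to $\|\widehat f-f\|^2$. Thus Theorem 1 bounds the mean of the limit law. Under the assumptions of Theorem 2,*
$$\liminf_{n\to\infty}\ 2n\,E\big[KL(P,\widehat p_n|X)\big]\ge2^{d(k-1)}.$$

*Proof.* Let $n_b$ be the number of observations in $b$. Jointly over the finitely many bins, $n_b/n\to|b|$ and $\sqrt n(\widehat p_b-p)\to|b|^{-1}\int_by$ in distribution, by the central limit theorem.

Up to a term independent of $T$ and an error $o_P(1)$, the log-likelihood of $T$ is $\sum_bn_bKL(\widehat p_b,p)$. By Taylor expansion this converges to $\|\Pi_Ty\|^2/2$. Likewise, $2n$ times the loss of the fit on $T$ converges to $\|\Pi_Ty-f\|^2$.

Distinct partitions almost surely have distinct limiting criteria, since the difference is a nonconstant polynomial in Gaussian variables. The continuous mapping theorem and Fatou's lemma conclude. □

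## 3 Computation of the constant

We will use the following *rotation fact* here and in the appendix. A finite sequence with nonnegative sum has a cyclic rotation whose partial sums are all nonnegative: start just after a minimal partial sum.

**General bounds.** There are $2^{s-1}$ shapes whose nodes form a path. On each of them, the rotation fact shows that a fraction at least $1/s$ of the volume of $\{s\le\sum a_v\le(1+\delta)s\}$ is profitable. With (1) and Stirling's formula, this gives the lower bound in Theorem 3(i).

For the upper bound, keep only the constraints $a_v\ge1$ at the $c(\tau)$ nodes whose two children are leaves. Bounding the indicator of $\sum a_v\le(1+\delta)s$ by $\exp(\nu(1+\delta)s-\nu\sum a_v)$ gives
$$V_s(\delta)\le(e^{1+\delta}/\nu)^{\nu s}\sum_\tau\gamma^{c(\tau)} .$$
The generating function of the last sum satisfies $G=z(\gamma+2G+G^2)$, so its radius of convergence is $1/(2+2\sqrt\gamma)$. This proves (i).

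**A functional equation for three classes.** Now $\nu=1$ and vol is Lebesgue measure. Let $\omega_s$ be the image under $\Delta_{\rm root}$ of vol restricted to profitable weighted shapes of size $s$. Let $\omega_0$ be the unit mass at $0$. Put
$$W_s(\sigma)=\int e^{-\sigma u}\,\omega_s(du),\qquad F(z,\sigma)=\sum_{s\ge0}z^{s+1}W_s(\sigma).$$
Integrating out the weight of the root shows that, for $s\ge1$, the density of $\omega_s$ at $u\ge0$ is
$$\sum_{i+j=s-1}(\omega_i*\omega_j)\big([0,u+1]\big).$$
By induction this is a polynomial in $u$.

Write $[\,\cdot\,]_-$ for the part of a Laurent series in $\sigma$ with negative powers. If a polynomial has Laplace transform $A(\sigma)$, its shift by $1$ has Laplace transform $[e^\sigma A]_-$, as one checks on monomials. Therefore
$$F=z+\big[e^\sigma\sigma^{-1}F^2\big]_- .\tag{2}$$
Together with $F(0,\sigma)=0$, this determines the coefficients of $F$ recursively.

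**Solution.** Introduce a parameter $q$ and set $\sigma=q(1+w)^2/w$. Expand $\sigma e^{-\sigma}=\sum_{j\in\mathbb Z}c_j(q)w^j$, where $c_j=c_{-j}$. The function
$$R(w)=\tfrac12c_0+\sum_{j\ge1}c_jw^j$$
is entire in $(q,w)$, and
$$R(w)+R(1/w)=\sigma e^{-\sigma}.\tag{3}$$
The product $R(w)R(1/w)$ is invariant under $w\mapsto1/w$, so for $q\neq0$ it is an entire function $K(\sigma)$. Taking $w=-1$ in (3) gives $R(-1)=0$, whence $K(0)=0$.

For $|\sigma|>4|q|$, choose the root $|w|<1$. It is an analytic function of $q/\sigma$ vanishing at $0$. Multiplying (3) by $e^\sigma\sigma^{-1}R(w)$ gives
$$e^\sigma\sigma^{-1}R^2=R-e^\sigma K(\sigma)/\sigma .$$
The last term is entire in $\sigma$, while $[R]_-=R-c_0/2$. So $R$ solves (2) with $z=c_0/2$. Averaging $\sigma e^{-\sigma}$ over $|w|=1$, we find
$$z=z(q)=qe^{-2q}\big(I_0(2q)-I_1(2q)\big)=q+\mathcal O(q^2).$$
Thus $R$ is analytic in $z$ near $0$, uniformly in $|\sigma|\ge1$, and vanishes at $z=0$. Its Taylor coefficients obey the recursion (2). Hence $F=R$ for small $z$.

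**Radius of convergence.** The derivative of $R$ in $q$ at fixed $\sigma$ is
$$D(w)=\partial_qR+\frac{w(1+w)}{q(1-w)}\,\partial_wR .$$
The function $(1-w)D(w)$ is entire, and (3) gives $D(w)+D(1/w)=0$. In particular $D$ tends to $-D(0)$ at infinity. By Liouville's theorem, $D(w)=D(0)(1+w)/(1-w)$. Since $D(0)=z'(q)$,
$$\partial_zF=\frac{1+w}{1-w}=\Big(1-\frac{4q}{\sigma}\Big)^{-1/2}.\tag{4}$$

With $x=2q$, we have $z'(q)=e^{-x}g(x)$, where $g=(1-2x)I_0+2xI_1$. The function $g$ is positive on $[0,\frac12]$. Its derivative $2(x-1)I_0+(1-2x)I_1$ is negative on $[\frac12,1]$, and $g(1)<0$. So $g$ has a unique zero $x_*$ in $(0,1)$. On $[0,x_*/2]$, the function $z(q)$ increases to
$$z_*=e^{-x_*}I_0(x_*)/4 .$$

Fix $\sigma\ge2$. By (4), $F(\cdot,\sigma)$ continues analytically along $[0,z_*)$. Its coefficients are nonnegative, so by Pringsheim's theorem its radius of convergence is at least $z_*$. Also by (4), $\partial_z^2F\to\infty$ as $z\uparrow z_*$, because $z'(q)\to0$. Therefore $\limsup_sW_s(\sigma)^{1/s}=1/z_*$ for every $\sigma\ge2$. The inequalities
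$$V_s(\delta)\le e^{2\delta s}W_s(2),\qquad W_s(3)\le V_s(\delta)+e^{-\delta s}W_s(2)$$
now give $\Lambda=1/z_*$, which proves Theorem 3(ii). □

*Proof of Corollary 1.* Put $z=d\alpha e^{-\alpha}\le z_*$. The expected number of trees of size $s$ that are profitable for the weights $\|y_v\|^2/(2\alpha)$ is at most $z^sW_s(\alpha)$. Hence $E|\widehat T|\le\sum_s(s+1)z^sW_s(\alpha)$, and (4) applies, with monotone convergence if $z=z_*$. □

## 4 Discussion and open directions

Counting trees overstates the minimal penalty because most trees with a large total gain contain a subtree that would be pruned. Theorems 1 and 2 show that in high dimension this is the only correction that survives.

Our results have three limits. The threshold is identified as $d\to\infty$; for fixed $d\ge2$ we do not know whether pure noise is the target that needs the largest penalty. The transfer to classification lets $n$ grow at fixed resolution, so it does not cover bins with few observations, nor the 0-1 loss. Finally, we have a closed form for $\Lambda$ only when $t=3$. For $t=2$, Theorem 3 gives $4.66<\Lambda<7.30$.

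## A Proofs of Theorems 1-2

Throughout, $L=\log d$. The phrase "for large $d$" means for $d\ge d_0(\varepsilon,t)$.

### A.1 Above the threshold

A signal can make a subtree profitable when the noise alone would not. We first show that lifting the constraints above a sparse set of nodes barely changes the volume.

For a set $M$ of nodes of a shape $\tau$ of size $s$, let $A(\tau,M)$ be the set of weights such that $\sum a_v\le(1+\delta)s$ and $\Delta_v\ge0$ at every $v$ whose subtree misses $M$. Put
$$V'_s(\delta)=\sum_\tau\ \sum_{|M|\le\delta s}\operatorname{vol}A(\tau,M).$$

**Lemma 1.** $\lim_{\delta\downarrow0}\limsup_sV'_s(\delta)^{1/s}=\Lambda$.

*Proof.* Clearly $V'_s\ge V_s$. Multiplication by $1+\delta$ maps the part of $A(\tau,M)$ where $\sum a_v<s$ into $A(\tau,M)$. That part therefore has relative volume at most $(1+\delta)^{-\nu s}$, which is below $1/2$ for large $s$. It suffices to bound the part where $\sum a_v\ge s$.

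Suppose $M\ne\emptyset$. The *skeleton* consists of $M$ and all its ancestors. It has $j\le\delta s$ *tips*, which have no child in the skeleton, and $j-1$ *forks*, which have two. The subtrees hanging off the skeleton, possibly single leaves, are all profitable. Two hang from each tip, none from a fork, and one from each other skeleton node.

List the skeleton in preorder, and append a new node with weight in $[1,2]$. Take the $2j$ subtrees hanging from the tips and give one each, in order and as right subtrees, to the tips, the forks and the new node. The other nodes keep their hanging subtree on its original side. Every listed node now has one subtree and one free slot.

Attach to each listed node its weight, minus $1$, plus the excess of its subtree. These numbers have nonnegative sum. Rotate the list so that their partial sums are nonnegative. Put a leaf in the free slot of the first node, and put each node in the free slot of the next. The result is profitable and has size $s+1$. Its total weight is at most $(1+\delta)s+2\le(1+2\delta)(s+1)$.

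This operation only permutes the weights. It can be undone given the inserted leaf, the rotation, and the positions in the list of the tips, the forks and $M$. There are at most $(e/\delta)^{\delta s}$ sets of at most $\delta s$ positions. Hence, for large $s$ and a constant $C$ depending on $\nu$,
$$V'_s(\delta)\le V_s(\delta)+C(s+2)^2(e/\delta)^{3\delta s}\,V_{s+1}(2\delta).$$
Taking $s$-th roots gives the result. □

**Proof of Theorem 1.** Put $\beta=\alpha_d+\varepsilon/2$. For large $d$,
$$d\beta^\nu e^{-\beta}\le e^{-\varepsilon/4}/\Lambda.\tag{5}$$
By Lemma 1, fix $\delta\le1/10$ and $C_1$ such that $V'_s(4\delta)\le C_1(\Lambda e^{\varepsilon/8})^s$ for all $s\ge1$.

For a tree $T$, define
$$N_T=\tfrac12\sum_{v\in T}\|\xi_v\|^2,\qquad B_T=\tfrac12\|f-\Pi_Tf\|^2,\qquad U_T=-\langle f-\Pi_Tf,\xi\rangle-B_T .$$
Up to a term independent of $T$, we have $\frac12\|\Pi_Ty\|^2=N_T+U_T$. The variable $N_T$ is Gamma$(\nu s(T))$ and independent of $U_T$. Also $Ee^{\lambda U_T}=e^{-\lambda(1-\lambda)B_T}$.

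Let $\mathcal E_T$ be the event that $N_T\le(1+\delta)\beta s(T)$ and that $T$ is profitable for the weights $\|y_v\|^2/(2\beta)$. The main step is the bound
$$E\sum_{T:\,B_T\le8\beta s(T)}\mathbb I_{\mathcal E_T}\,e^{N_T+U_T-\beta s(T)}\le C_2,\tag{6}$$
where $C_2$ depends only on $\varepsilon$ and $t$.

• *Reduction to volumes.* Let $s(T)=s\ge1$ and substitute $\xi_v=\sqrt\beta\,x_v$. The term of $T$ in (6) has expectation $(\beta^\nu e^{-\beta})^sJ_T$, where $J_T$ is the measure under $dx/(2\pi)^{\nu s}$ of
$$\Big\{x:\ \tfrac12\sum\|x_v\|^2\le(1+\delta)s,\ \text{ and the weights }\tfrac12\|x_v+f_v/\sqrt\beta\|^2\text{ are profitable}\Big\}.$$
By (1), $J_T\le c_1^s$ with $c_1=(2e/\nu)^\nu$.

• *Few nodes use the signal.* Call an axis $i$ *strong* in a bin $b$ if $\|f_{b,i}\|>\delta\sqrt\beta$. Call a node *crowded* if its bin has more than $\sqrt d$ strong axes. Call it *special* if it is not crowded and cuts along a strong axis. Let $j(T)$ be the number of special nodes.

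Fix a shape and choose the directions from the root down. At most $\sqrt d$ choices make a given node special, so each node contributes a factor at most $2$ to $\sum d^{-s}d^{j(T)/2}$. Summing over shapes,
$$\sum_{s(T)=s}d^{-s}d^{j(T)/2}\le8^s .$$
The trees with $j(T)>\delta s$ thus contribute at most $(8c_1d^{-\delta/2})^s\le\Lambda^s$ to $\sum d^{-s}J_T$, for large $d$.

Now suppose $j(T)\le\delta s$ and $B_T\le8\beta s$. Mark the special and the crowded nodes. Let $M$ be the set of marked nodes with no marked proper descendant. The bins of $M$ are disjoint.

Let $v\in M$ be crowded, with bin $b$. The functions $h_{b,i}$ other than $h_v$ are orthonormal, and orthogonal to $h_v$ and $\mathbb I_b$. By Bessel's inequality,
$$(\sqrt d-1)\,\delta^2\beta\le\sum_{u\succ v}\|f_u\|^2+\|(f-\Pi_Tf)\mathbb I_b\|^2 .$$
The nodes $u\succ v$ are unmarked, so the right-hand sides sum to at most $\delta^2\beta s+2B_T\le17\beta s$. For large $d$, the set $M$ therefore has at most $\delta s$ crowded nodes, and $|M|\le2\delta s$.

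If the subtree of $v$ misses $M$, it contains no marked node. Writing $s_v$ for its size, every $x$ counted by $J_T$ then satisfies
$$\Big(\sum_{u\succeq v}\|x_u\|^2\Big)^{1/2}\ge\sqrt{2s_v}-\delta\sqrt{s_v}\ge(1-\delta)\sqrt{2s_v}.$$
Since $(1+\delta)(1-\delta)^{-2}\le1+4\delta$, the weights $\|x_u\|^2/(2(1-\delta)^2)$ lie in the set $A(\tau,M)$ with parameter $4\delta$. Hence $J_T\le\operatorname{vol}A(\tau,M)$.

Each shape carries at most $d^s$ trees, so these trees contribute at most $V'_s(4\delta)$ to $\sum d^{-s}J_T$. By (5), the left side of (6) is at most $1+(1+C_1)\sum_{s\ge1}e^{-\varepsilon s/8}$. This proves (6).

• *The remaining trees.* Define
$$\zeta_1=\log\Big(1+\sum_Te^{\frac34N_T+\frac12U_T+\frac14B_T-2\beta s(T)}\Big),\qquad \zeta_2=\max_T\Big(N_T-(1+\tfrac\delta2)\beta s(T)\Big).$$
Let $\zeta_3$ be the logarithm of $1$ plus the sum in (6). All three variables are nonnegative. With $\lambda=(1+\delta/4)/(1+\delta/2)$, we have for large $d$
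$$Ee^{\zeta_1}\le1+\sum_{s\ge0}\big(4^{1+\nu}de^{-2\beta}\big)^s\le3,\qquad Ee^{\lambda\zeta_2}\le\sum_{s\ge0}\Big(\frac{4d\,e^{-(1+\delta/4)\beta}}{(1-\lambda)^\nu}\Big)^s\le2 .$$
So the three expectations $E\zeta_i$ are bounded in terms of $\varepsilon$ and $t$.

Write $N,U,B,s$ for the values at $\widehat T$. By the definition of $\zeta_1$,
$$N+U+\tfrac12(N+B)\le2\zeta_1+4\beta s.\tag{7}$$
We bound $N+U-\beta s$ in three cases.

- If $B>8\beta s$, it is at most $2\zeta_1$ by (7).
- If $N>(1+\delta)\beta s$, then $\beta s\le2\zeta_2/\delta$, and it is at most $2\zeta_1+6\zeta_2/\delta$.
- Otherwise $\mathcal E_{\widehat T}$ holds, because $\beta\le\alpha$, and it is at most $\zeta_3$.

Hence $E[N+U-\beta s]\le C_3$, with $C_3$ depending only on $\varepsilon$ and $t$.

• *Conclusion.* Fix $T_0\in\mathcal T_k$ and put $\varrho=B_{T_0}+\alpha s(T_0)$. Optimality of $\widehat T$ gives $E[N+U-\alpha s]\ge-\varrho$. Therefore $Es\le(\varrho+C_3)/(\alpha-\beta)$ and $E[N+U]\ge-\varrho$. By (7),
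$$E\|\widehat f-f\|^2=r+2E[N+B]\le r+8\log3+4\varrho+\frac{16\beta(\varrho+C_3)}{\alpha-\beta}.$$
Since $\alpha-\beta\ge(\alpha-\alpha_d)/2$ and $\alpha|T_0|\ge1$, the theorem follows. □

### A.2 Below the threshold

We first construct a family of profitable weighted shapes that has almost the full growth rate and satisfies its constraints with a margin.

**Lemma 2.** *For every $\eta>0$ there exist $\mu\in(0,\frac1{10}]$ and $C$ with the following property. For all large integers $\kappa$ and all $\beta\ge10$, there are $s\in[\kappa,C\kappa]$ and a set $\mathcal A$ of weighted shapes of size $s$, with $\operatorname{vol}\mathcal A\ge(\Lambda e^{-\eta})^s/\beta$, whose members satisfy:*

*(a) $0\le\Delta_{\rm root}\le1/\beta$, and $\Delta_v\ge\mu$ at every other node;*

*(b) $a_v\ge\mu$ for all $v$, and $|\sqrt{a_v}-\sqrt{2^{-\ell}a_u}|\ge\mu$ whenever $u$ lies $\ell\ge1$ generations below $v$.*

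*Proof.* Let $\delta\in(0,1)$, and choose $m\ge1/\delta$ with $V_m(\delta)>(\Lambda e^{-\delta})^m$. Among the weighted shapes measured by $V_m(\delta)$, call *blocks* those that satisfy (b) and have $\Delta_v\ge\mu$ everywhere. By monotone convergence, the blocks have volume at least $(\Lambda e^{-\delta})^m$ when $\mu$ is small.

Start from a leaf and repeatedly add a node on top, with the current tree as its left subtree, in three stages.

1. Add $\kappa$ nodes with weights in $[2,3]$, each with a block as its right subtree. The excess then lies in $[\kappa,3\delta m\kappa]$.
2. While the excess is above $1/2$, add a node with weight in $[0.6,0.7]$ and a leaf on its right. This takes between $\kappa$ and $10\delta m\kappa$ steps, and ends with an excess $x\in(0.1,0.5]$.
3. Add a root with weight in $[1-x,1-x+1/\beta]$ and a leaf on its right.

Condition (a) holds by construction. To secure (b) in stages 1 and 2, exclude the weights that would violate it. Only descendants with $2^{-\ell}a_u>0.35$ can exclude anything. All weights are at most $3m$, so there are fewer than $18m$ such descendants. If $\mu$ is small enough in terms of $m$, at least half of the volume of each interval remains.

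At the root, nothing needs to be excluded when $\kappa$ is large. Indeed, every descendant then has $2^{-\ell}a_u\le0.35$, and $\sqrt{0.5}-\sqrt{0.35}>0.1$.

At most $12\delta m\kappa$ nodes lie outside the blocks. Each of their weights ranges over a set of volume at least $c$, or $c/\beta$ for the root, where $c\in(0,1)$ depends only on $\nu$. Different choices give different weighted shapes. By Fubini's theorem, the total volume is at least
$$(\Lambda e^{-\delta})^{m\kappa}\,c^{12\delta m\kappa}/\beta .$$
Some size $s\in(m\kappa,(1+12\delta)m\kappa]$ carries a fraction at least $1/(12\delta m\kappa)$ of it. Taking $\delta$ small and then $\kappa$ large gives the claim. □

The next lemma controls trees that share directions. Ignoring a split halves the gains below it, and in these profitable trees the loss always outweighs the saving.

**Lemma 3.** *Suppose that (a) and (b) hold and that $\beta\ge4/\mu$. Let $S$ be a nonempty proper subset of the nodes, and let $n_S(u)$ count the proper ancestors of $u$ outside $S$. Then*
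$$\sum_{u\in S}2^{-n_S(u)}a_u\le|S|-\mu/4 .$$

*Proof.* Let $S_v$ be the part of $S$ in the subtree of $v$. Put $D_v=\sum_{u\in S_v}(2^{-n_{S,v}(u)}a_u-1)$, where $n_{S,v}$ counts only ancestors within that subtree. We show by upward induction that $D_v\le\Delta_v$, and that $D_v\le\Delta_v-\mu/2$ unless the whole subtree lies in $S$. Below, $w$ ranges over the nodes that are children of $v$.

If $v\in S$, then $D_v-\Delta_v=\sum_w(D_w-\Delta_w)$, and both claims are inherited.

If $S_v=\emptyset$, then $v$ is not the root, and $D_v=0\le\Delta_v-\mu$.

If $v\notin S$ and $S_v\ne\emptyset$, then
$$D_v=\tfrac12\sum_w\big(D_w-|S_w|\big)\le\tfrac12\Big(\sum_w\Delta_w-1\Big)=\tfrac12(\Delta_v-a_v)\le\Delta_v-\mu/2 .$$
Thus $D_{\rm root}\le1/\beta-\mu/2\le-\mu/4$. □

**Proof of Theorem 2.** We may take $f=0$. With $N_T$ as before, put
$$\Phi_k(\alpha)=E\max_{T\in\mathcal T_k}\big(N_T-\alpha s(T)\big).$$
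The risk is at least $2\Phi_k(\alpha)$, and $\Phi_k$ is nonincreasing. It suffices to prove $\Phi_k(\alpha)\ge2^{d(k-1)}$ for $\alpha=\alpha_d-\varepsilon$.

Put $\beta=\alpha_d-\varepsilon/2$, which exceeds $L$ for large $d$. Apply Lemma 2 with $\eta=\varepsilon/4$ and $\kappa=\lceil(\log L)^2\rceil$, so that $s$ is of order $(\log L)^2$. Set aside $H=\lceil\log_2(\alpha+1)\rceil$ disjoint pools of $\lfloor d/L\rfloor$ axes each. There remain $d'\sim d$ axes.

Let $\mathcal F$ be the set of trees of size $s$ whose nodes use pairwise distinct remaining axes. For $T\in\mathcal F$, let $I(T)$ be its set of axes, which we identify with its nodes. Let $\mathcal V_T$ be the span of the $h_v$ with coefficients in $\mathbb R^r$, and put $\varphi_T=\sum_v\xi_vh_v$.

Let $\chi_i=\pm1$ indicate which half of $[0,1]$ contains coordinate $i$. Let $Q_S$ be the conditional expectation given $(\chi_i)_{i\in S}$ under Lebesgue measure. For $T\in\mathcal F$, writing $i(v)$ for the axis of $v$,
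$$h_v=\chi_{i(v)}\prod_{u\prec v}\frac{1\pm\chi_{i(u)}}{\sqrt2}.\tag{8}$$

Call $T$ *good* if both of the following hold.

- Its shape with the weights $a_v=\|\xi_v\|^2/(2\beta)$ belongs to $\mathcal A$.
- The projection of $\xi-\varphi_T$ has norm at most $s$ on each space $(\mathrm{Id}-Q_S)\mathcal V_T$ with $S\subset I(T)$, and on each space $\mathcal V_{T'}$ with $T'\in\mathcal F$, $I(T')=I(T)$.

A good tree satisfies
$$2\beta s\le\|\varphi_T\|^2\le2\beta s+2.\tag{9}$$
Let $Z$ be the number of good trees.

• *First moment.* The two conditions are independent. The second involves at most $2^s+4^ss!$ spaces of dimension at most $rs$. For each, it fails with probability at most $2^{rs/2}e^{-s^2/4}$. So it holds with probability at least $1/2$ for large $d$.

On $\mathcal A$, the density of the weights with respect to vol is at least $\beta^{\nu s}e^{-\beta s-1}$. Hence
$$EZ\ge\frac{\big((d'-s)\beta^\nu e^{-\beta}\Lambda e^{-\varepsilon/4}\big)^s}{2e\beta}\ge\frac{e^{\varepsilon s/8}}{2e\beta}\longrightarrow\infty .$$

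• *Pairs with no common axis.* Goodness of $T$ depends only on the projection of $\xi$ onto the mean-zero functions of $(\chi_i)_{i\in I(T)}$. For disjoint sets of axes these spaces are orthogonal. Such pairs therefore contribute at most $(EZ)^2$ to $EZ^2$.

• *Pairs with some common axes.* Let $S=I(T)\cap I(T')$ have size $j$, with $0<j<s$, and suppose both trees are good. The space $\mathcal V'=(\mathrm{Id}-Q_S)\mathcal V_{T'}$ is orthogonal to all functions of $(\chi_i)_{i\in I(T)}$, and so to $\mathcal V_T$.

Consider the nodes $v$ of $T'$. By (8), $Q_Sh_v=0$ if $v\notin S$. The other functions $Q_Sh_v$ are mutually orthogonal, with squared norms $2^{-n_S(v)}$. Lemma 3 then gives
$$\|Q_S\varphi_{T'}\|^2\le2\beta(j-\mu/4).$$
The projection of $\varphi_{T'}$ onto $\mathcal V'$ is $(\mathrm{Id}-Q_S)\varphi_{T'}$, and the projection of $\xi$ differs from it by at most $s$ in norm. Let $\Pi$ project onto the deterministic space $\mathcal V_T\oplus\mathcal V'$. Using (9),
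$$\tfrac12\|\Pi\xi\|^2\ge\beta(2s-j+\mu/4)-s\sqrt{2\beta s+2}.$$
The last term is $o(L)$. The left side is a Gamma variable of shape at most $rs$, so it exceeds $u$ with probability at most $\beta^{rs}e^{-(1-1/\beta)u}$. Since $\beta\ge L$,
$$P(T\text{ and }T'\text{ are good})\le d^{-(2s-j)-\mu/4+o(1)},$$
uniformly over such pairs. There are at most $(32s)^sd^{2s-j}=d^{2s-j+o(1)}$ of them. Summed over $j$, their contribution to $EZ^2$ tends to $0$.

• *Pairs with the same axes.* We show that two distinct trees with $I(T)=I(T')$ cannot both be good. Suppose $T$ is good. Follow the two trees down from the root for as long as they agree. Since they have the same size, we reach a bin $b$ that $T$ cuts along some axis $i$, at a node $v$, and that $T'$ does not cut along $i$.

If $b$ is a leaf of $T'$, put $h=h_v$. Otherwise $T'$ cuts $b$ along some $i'\ne i$. As $T'$ uses $i$ only once, it makes no cut along $i$ inside one of the two halves $b'$. In that case put
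$$h=h_{b',i}=h_v\,(1\pm\chi_{i'})/\sqrt2 .$$
In both cases $h$ has norm $1$ and is orthogonal to all Haar functions of $T'$.

By (8), the vector $\int\varphi_Th$ equals $\xi_v$, or $\xi_v/\sqrt2$, or $(\xi_v\pm2^{-\ell/2}\xi_u)/\sqrt2$. The last form occurs when the node $u$ of $T$ with axis $i'$ lies $\ell$ generations below $v$. By (b), this vector has norm at least $\mu\sqrt\beta$. Goodness of $T$ now gives
$$\|\varphi_{T'}\|^2\le\Big(\sqrt{2\beta s+2-\mu^2\beta}+s\Big)^2=2\beta s-\mu^2\beta+o(L).$$
For large $d$, the tree $T'$ violates (9).

• *From one tree to overfitting.* We have shown that $EZ^2\le(EZ)^2+EZ+o(1)$, so $P(Z>0)\to1$. Let $\Psi\ge0$ be the maximum of $N_T-\alpha s(T)$ over the trees of $\mathcal T_1$ that use only the $d'$ remaining axes. A good tree has $N_T-\alpha s\ge\varepsilon s/2$. Hence $E\Psi\ge\varepsilon s/4$ for large $d$.

Build a complete tree of depth $H$ from the root down. At each node of level $l$, use the axis of largest gain in pool $l$. The Haar functions examined at level $l$ are orthogonal to all those examined earlier. Given the earlier choices, the candidate gains at a node are thus $\lfloor d/L\rfloor$ independent Gamma$(\nu)$ variables.

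Since $\nu\ge1/2$, each of them exceeds $u\ge1$ with probability at least $cu^{-1/2}e^{-u}$, for an absolute $c>0$. Taking $u=L-3\log L$ shows that their expected maximum is at least $L-4\log L$. For large $d$, this is at least $\alpha-(\nu+5)\log L$.

In each of the $2^H$ resulting bins, append the best tree on the remaining axes, with at most one cut per axis on every branch. By the same orthogonality, its value has the law of $\Psi$. As $s\ge(\log L)^2$, we obtain for large $d$
$$\Phi_1(\alpha)\ge2^H\big(\varepsilon s/4-(\nu+5)\log L\big)\ge2^H\ge\alpha+1 .$$

Finally, cut $[0,1]^d$ into $2^{d(k-1)}$ equal cubes. This uses fewer than one node per cube, and the gains of these nodes are nonnegative. Each cube contains a rescaled copy of the problem with $k=1$. Therefore
$$\Phi_k(\alpha)\ge2^{d(k-1)}\big(\Phi_1(\alpha)-\alpha\big)\ge2^{d(k-1)}.\qquad\square$$

## References

1. Blanchard, G., Schäfer, C., Rozenholc, Y.: Oracle bounds and exact algorithm for dyadic classification trees. In: Proc. Conference on Learning Theory (COLT). (2004)
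2. Blanchard, G., Schäfer, C., Rozenholc, Y., Müller, K.-R.: Optimal dyadic decision trees. Machine Learning **66** (2007) 209–241
3. Donoho, D.L.: CART and best-ortho-basis: a connection. Annals of Statistics **25** (1997) 1870–1911
4. Chatterjee, S., Goswami, S.: Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. Annals of Statistics **49** (2021) 2531–2551
5. Gey, S., Mary-Huard, T.: Risk bounds for embedded variable selection in classification trees. arXiv:1108.0757 (2011)
6. Xu, Z., Ghosh, S., Tan, Y.S.: On the statistical optimality of optimal decision trees. arXiv:2603.05340 (2026)
7. Birgé, L., Massart, P.: Minimal penalties for Gaussian model selection. Probability Theory and Related Fields **138** (2007) 33–73
8. Arlot, S.: Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277 (2019)
9. Sorba, O.: Pénalités minimales pour la sélection de modèle. PhD thesis, Université Paris-Saclay (2017)
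10. Aldous, D., Contat, A., Curien, N., Hénard, O.: Parking on the infinite binary tree. arXiv:2205.15932 (2022)
11. Chen, L.: Enumeration of fully parked trees. arXiv:2103.15770 (2021)
12. Eynard, B.: Counting Surfaces. Birkhäuser (2016)
13. Spitzer, F.: A combinatorial lemma and its application to probability theory. Transactions of the American Mathematical Society **82** (1956) 323–339
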